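# A short proof of the uniform convergence rates for spline data envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The spline frontier estimator of Daouia, Noh and Park is the spline of least area that lies above the data. Their main theorem gives almost sure uniform rates for this estimator and its derivatives. It assumes a smooth frontier, a suitable number of quasi-uniform knots, and a density that behaves like a power of the distance to the frontier. We give a short, self-contained proof of that theorem under the same conditions. The proof does not analyse the spline coefficients. It applies one elementary inequality for polynomials on each knot interval and adds the results. A separate argument, not needed for the original theorem, then improves each rate by a factor equal to the knot spacing.

*AMS 2000 subject classification:* 62G05, 62G20, 41A15

*Key words:* Boundary curve; Data envelopment; Linear programming; Polynomial spline; Uniform convergence.

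## 1 Introduction

A natural way to estimate the upper boundary of a bivariate support is to take the lowest curve, within a given class, that covers the sample. This has been done with piecewise polynomials (Korostelev and Tsybakov (1993)), global and local polynomials (Hall *et al.* (1998), Jirak *et al.* (2014), Drees *et al.* (2019)), and kernel expansions (Girard *et al.* (2005)).

This article concerns the spline version, due to Daouia, Noh and Park (2013, 2016). We refer to that work as DNP and follow the text and numbering of the 2013 discussion paper. All of its convergence rates, including those for monotone and concave fits, come from its Theorem 1 on the unconstrained fit.

The argument in DNP is the only earlier proof of that theorem known to us. It recasts the linear program as a minimax problem in centred truncated powers, then orders the zeros of these functions and bounds their spacings. It next asserts a sign pattern for the coefficient errors, by reference to a proof in Hall *et al.* (1998). A case analysis bounds a weighted sum of these errors, and the intercept and the derivatives are treated separately.

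None of these steps is needed. Take a spline $s$ slightly above the frontier. Since $s$ covers the data, the estimator has no more area than $s$. On the other hand, observations near the frontier keep the estimator from falling much below $s$ at a fixed number of well-spread points in each knot interval. A polynomial that is nonnegative at such points is controlled, with all its derivatives, by its integral. Summing over the knot intervals proves the theorem.

The ingredients have precedents. From DNP we keep the approximating spline and the Borel–Cantelli bound for empty cells. Girard *et al.* (2005) obtain $L_1$ rates by comparing areas with a lifted approximation of the frontier. Controlling a single polynomial fit through one observation in each of finitely many subintervals is the principle behind Theorem 3.1 of Jirak *et al.* (2014); see also Drees *et al.* (2019), and Proposition 6.1 and Lemma 6.2 of Selk *et al.* (2022). Our Proposition 1 is a form of that principle, and we do not claim it as new. Those three papers fit each window separately, whereas the pieces of a spline are coupled. Our observation is that an inequality in terms of the *signed* integral can be summed over the pieces, so the coupling never has to be examined.

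Section 2 defines the estimator and states two deterministic facts. Section 3 gives the theorem of DNP, followed by a sharper version. Section 4 concludes, and the proofs are in the Appendix. Sections A.1–A.3 contain the entire proof of the original theorem and rely on none of the cited works.

## 2 Polynomial spline envelopes

Let $(x_i,y_i)$, $i=1,\ldots,n$, be independent observations from a density $f$ on $[0,1]\times\mathbb R$ whose support has upper boundary $\varphi$. Fix a degree $p\ge1$ and knots $0=t_0<t_1<\cdots<t_{k_n}=1$. Write $I_j=[t_{j-1},t_j]$ and $h_j=t_j-t_{j-1}$. The spline space $\mathcal S_n$ is spanned on $[0,1]$ by
$$1,\ x,\ \ldots,\ x^p,\ (x-t_1)_+^p,\ \ldots,\ (x-t_{k_n-1})_+^p .$$
At a knot, the $p$th derivative of a spline means either one-sided derivative.

Call $u\in\mathcal S_n$ an *envelope* if $u(x_i)\ge y_i$ for all $i$. The estimator $\tilde\varphi_n$ is any envelope that minimizes $\int_0^1u$.

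For a polynomial $q$ of degree at most $p$ and a compact interval $I$ of length $|I|>0$, define the norm
$$\|q\|_I=\max_{0\le m\le p}\ |I|^m\sup_I|q^{(m)}| .$$

**Proposition 1.** *There is an integer $M\ge1$, depending only on $p$, with the following property. If $I$ is cut into $M$ equal cells, and a polynomial $q$ of degree at most $p$ is nonnegative at some point of each cell, then*
$$|I|\,\|q\|_I\le M\int_I q .$$

The second fact is the usual spline approximation bound (see, *e.g.*, Theorem 6.20 of Schumaker (2007)), with the spline shifted upward. DNP quote this bound. We include a short proof by the classical Peano kernel method, only for completeness.

**Proposition 2.** *Suppose that $|\varphi^{(p+1)}|\le L$ on $[0,1]$, that $k_n\ge p$, and that for some $h>0$ and $\rho\ge1$,*
$$h/\rho\le h_j\le\rho h,\qquad 1\le j\le k_n. \tag{1}$$
*Then there is $s\in\mathcal S_n$ such that $s\ge\varphi$ and*
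$$\sup_{[0,1]}|s^{(m)}-\varphi^{(m)}|\le C_0h^{p+1-m},\qquad 0\le m\le p, \tag{2}$$
*where $C_0$ depends only on $p$, $\rho$ and $L$.*

## 3 Asymptotic results

We work under the conditions of DNP.

(A1) The density vanishes for $y>\varphi(x)$. For some $\gamma>0$ and some function $\mu$ with $\inf_{[0,1]}\mu>0$,
$$f(x,y)=\gamma[\varphi(x)-y]^{\gamma-1}\mu(x)+o\big([\varphi(x)-y]^{\gamma-1}\big)\quad\text{as } y\uparrow\varphi(x).$$

(A2) The derivative $\varphi^{(p+1)}$ exists and is bounded on $[0,1]$.

(A3) The ratio $\max_jh_j/\min_jh_j$ is bounded in $n$.

The remainder in (A1) is understood to be uniform in $x$, which is how DNP use it in their display (A.9). We need just two consequences of (A1). First, $y_i\le\varphi(x_i)$ almost surely. Second, integrating the density gives constants $c,\varepsilon_0>0$ such that
$$\mathbb P\big[x_i\in J,\ y_i\ge\varphi(x_i)-\varepsilon\big]\ge c\,|J|\,\varepsilon^\gamma \tag{3}$$
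for every interval $J\subseteq[0,1]$ and every $0<\varepsilon\le\varepsilon_0$.

Below, $a_n\sim b_n$ means that $a_n/b_n$ is bounded away from zero and infinity.

**Theorem 1 (Daouia, Noh and Park).** *Let (A1)–(A3) hold and let $k_n\sim(n/\log n)^{1/[(p+1)\gamma+1]}$. With probability one, $\tilde\varphi_n$ exists for all large $n$, and every choice of it satisfies*
$$\sup_{x\in[0,1]}|\tilde\varphi_n^{(m)}(x)-\varphi^{(m)}(x)|=O\Big((n^{-1}\log n)^{(p-m)/[(p+1)\gamma+1]}\Big),\qquad 0\le m\le p-1 .$$

The proof loses one power of the knot spacing in its last step, where a single term is bounded by a whole sum. Localizing the comparison of areas recovers that power.

**Theorem 2.** *Under the conditions of Theorem 1, with probability one, every choice of $\tilde\varphi_n$ satisfies*
$$\sup_{x\in[0,1]}|\tilde\varphi_n^{(m)}(x)-\varphi^{(m)}(x)|=O\Big((n^{-1}\log n)^{(p+1-m)/[(p+1)\gamma+1]}\Big),\qquad 0\le m\le p .$$

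**Remark 1.** Drees *et al.* (2019) point out that the uniform rates of DNP are not optimal. For $m=0$, Theorem 2 matches the rate that they obtain, in probability and for a fixed design, with local polynomials at smoothness $p+1$.

The rates carry over to shape-constrained fits by the argument of DNP, who credit it to He and Shi (1998).

**Corollary 1.** *Assume the conditions of Theorem 1. If $\varphi'>0$ on $[0,1]$, the bounds of Theorem 2 hold for every minimizer of the area among nondecreasing envelopes. If also $p\ge2$ and $\varphi''<0$ on $[0,1]$, they hold for every minimizer among nondecreasing concave envelopes.*

This includes the concave quadratic fit, whose asymptotics were left open after Proposition 2 of the 2013 paper.

## 4 Conclusion

Under (A1)–(A3), and with the stated number of knots, the rates of DNP follow from one comparison of areas and one inequality for polynomials. The main argument uses only that $\mathcal S_n$ is a linear space of piecewise polynomials containing a good approximation of $\varphi$ from above. B-splines enter only in the improvement given by Theorem 2.

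## Appendix

### A.1 Proof of Proposition 1

By an affine change of variable we may take $I=[0,1]$. Suppose that every $M$ admits a counterexample $q_M$. It is nonzero, so we may scale it to have $\|q_M\|_I=1$, and then $\int_0^1q_M<1/M$. Since $|q_M'|\le1$ and $q_M$ is nonnegative somewhere in each cell, $q_M\ge-1/M$ on $[0,1]$.

The space of polynomials of degree at most $p$ is finite-dimensional, so a subsequence converges to some $q$ with $\|q\|_I=1$. This limit satisfies $q\ge0$ and $\int_0^1q\le0$. Hence $q=0$, a contradiction. ∎

### A.2 Proof of Proposition 2

Since $\varphi^{(p)}$ is Lipschitz, Taylor's formula gives a polynomial $T$ of degree at most $p$ with
$$\varphi(x)=T(x)+\frac1{p!}\int_0^1(x-t)_+^p\,\varphi^{(p+1)}(t)\,dt .$$
For each $j$, choose $p+1$ consecutive knots that include both endpoints of $I_j$. For $t$ in the interior of $I_j$, denote them by $\tau_0<\cdots<\tau_p$, and let $\ell_0,\ldots,\ell_p$ be their Lagrange polynomials. By (1), $|\ell_\nu(t)|\le(p\rho^2)^p$.

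Replacing $(x-t)_+^p$ by $\sum_\nu\ell_\nu(t)(x-\tau_\nu)_+^p$ in Taylor's formula defines a spline $s_0\in\mathcal S_n$. For $0\le m\le p$ and $x$ not a knot,
$$\varphi^{(m)}(x)-s_0^{(m)}(x)=\frac1{(p-m)!}\int_0^1\Big[(x-t)_+^{p-m}-\sum_{\nu=0}^p\ell_\nu(t)(x-\tau_\nu)_+^{p-m}\Big]\varphi^{(p+1)}(t)\,dt,$$
where $a_+^0$ is the indicator of $a>0$.

If $|x-t|>p\rho h$, then $z\mapsto(x-z)_+^{p-m}$ is a polynomial of degree at most $p$ on $[\tau_0,\tau_p]$, so the bracket vanishes. Otherwise the bracket is $O(h^{p-m})$. The integral is therefore $O(h^{p+1-m})$, with a constant depending only on $p$, $\rho$ and $L$. The bound extends to the knots by one-sided limits. Now take $s=s_0+\sup_{[0,1]}|\varphi-s_0|$. ∎

### A.3 Proof of Theorem 1

Put $h=(n^{-1}\log n)^{1/[(p+1)\gamma+1]}$. By (A3) and the choice of $k_n$, condition (1) holds for large $n$ with a fixed $\rho$. Let $s$ be the spline of Proposition 2. Since $s\ge\varphi$, it is almost surely an envelope. Set $\varepsilon=Ch^{p+1}$, where the constant $C\ge C_0$ satisfies $cC^\gamma\ge3\rho M$.

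Cut each $I_j$ into $M$ equal cells. By (3), for large $n$, the probability that a given cell contains no $x_i$ with $y_i\ge\varphi(x_i)-\varepsilon$ is at most
$$\exp\Big(-\frac{nch\varepsilon^\gamma}{\rho M}\Big)=\exp\Big(-\frac{cC^\gamma}{\rho M}\log n\Big)\le n^{-3}.$$
There are $Mk_n=O(n)$ cells. By the Borel–Cantelli lemma, almost surely, every cell contains such an $x_i$ for all large $n$. The rest of the proof is deterministic.

Let $u$ be any envelope, and put $g=u-s+2\varepsilon$. At each of the points just found,
$$u(x_i)\ge y_i\ge\varphi(x_i)-\varepsilon\ge s(x_i)-2\varepsilon,$$
so $g(x_i)\ge0$. Proposition 1 gives
$$h_j\|g\|_{I_j}\le M\int_{I_j}g,\qquad 1\le j\le k_n. \tag{A.1}$$
In particular $\int_0^1g\ge0$. The linear program defining $\tilde\varphi_n$ is thus feasible and bounded below, so it has a solution.

Now let $u=\tilde\varphi_n$ be any solution. Since $\int_0^1\tilde\varphi_n\le\int_0^1s$, summing (A.1) yields
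$$\sum_{j=1}^{k_n}h_j\|g\|_{I_j}\le M\int_0^1g\le2M\varepsilon .$$
Each term on the left is then at most $2M\varepsilon$. Hence, uniformly in $j$,
$$\sup_{I_j}|g^{(m)}|\le2M\varepsilon\,h_j^{-m-1}=O(h^{p-m}).$$
As $\tilde\varphi_n-\varphi=g+(s-\varphi)-2\varepsilon$, the theorem follows from (2). ∎

### A.4 Proof of Theorem 2

We move $\tilde\varphi_n$ towards $s$ by a fraction that decays geometrically away from one knot interval. Exponential localization is familiar from the study of $L_2$ projections (Douglas *et al.* (1975)). Local perturbations are a known route to uniform rates for least squares fits (Schmidt-Hieber and Zamolodtchikov (2024), Peng (2026)).

Keep the notation and the almost sure event of A.3. Put $e=\tilde\varphi_n-s$ and $a_j=\|e\|_{I_j}$. Since $g=e+2\varepsilon$ and $M\ge1$, inequality (A.1) implies
$$h_ja_j\le M\int_{I_j}e+4M\varepsilon h_j. \tag{A.2}$$

Add $p$ knots with spacing $h$ on each side of $[0,1]$. Let $B_l$, $-p\le l<k_n$, be the normalized B-spline of degree $p$ with support $K_l=[t_l,t_{l+p+1}]$. On $[0,1]$ these functions are nonnegative, sum to one, and form a basis of $\mathcal S_n$ (Schumaker (2007), Chapter 4). Write $e=\sum_l\beta_lB_l$. The formula of de Boor and Fix (1973) states that, for $\tau$ in the interior of any $I_j\subseteq K_l$,
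$$\beta_l=\sum_{m=0}^p(-1)^{p-m}\psi_l^{(p-m)}(\tau)\,e^{(m)}(\tau),\qquad \psi_l(x)=\frac1{p!}\prod_{\nu=1}^p(t_{l+\nu}-x).$$
By (1), $|\psi_l^{(p-m)}(\tau)|\le(p\rho h)^m/m!$ and $|e^{(m)}(\tau)|\le(\rho/h)^ma_j$. With $D=\exp(p\rho^2)$, we obtain
$$|\beta_l|\le Da_j\quad\text{whenever } I_j\subseteq K_l. \tag{A.3}$$

Define $\theta\in(0,1)$ by $(\theta^{-p}-1)D=1/(2M)$. Fix $r\in\{1,\ldots,k_n\}$, let $w_j=\theta^{|j-r|}$, and set
$$v=\sum_lb_lB_l,\qquad b_l=\min\{w_j\beta_l:\ 1\le j\le k_n,\ I_j\subseteq K_l\}.$$
The indices of two knot intervals in $K_l$ differ by at most $p$. So, for $I_j\subseteq K_l$, (A.3) gives
$$0\le w_j\beta_l-b_l\le(\theta^{-p}-1)\,w_j|\beta_l|\le\frac{w_ja_j}{2M}.$$
Multiplying by $B_l$ and summing over these $l$, we get
$$w_je-\frac{w_ja_j}{2M}\le v\le w_je\quad\text{on } I_j. \tag{A.4}$$

The upper bound in (A.4) shows that $\tilde\varphi_n-v\ge(1-w_j)\tilde\varphi_n+w_js$ on $I_j$. Both $\tilde\varphi_n$ and $s$ are envelopes and $0<w_j\le1$, so $\tilde\varphi_n-v$ is an envelope too. Minimality of $\tilde\varphi_n$ forces $\int_0^1v\le0$. The lower bound in (A.4), followed by (A.2), now gives
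$$0\ge M\int_0^1v\ge\sum_jw_j\Big(M\int_{I_j}e-\frac{h_ja_j}2\Big)\ge\sum_jw_jh_j\Big(\frac{a_j}2-4M\varepsilon\Big).$$
Since $w_r=1$,
$$h_ra_r\le8M\varepsilon\sum_jw_jh_j\le\frac{16M\rho h\,\varepsilon}{1-\theta}.$$
Thus $a_r=O(h^{p+1})$ uniformly in $r$. It follows that $\sup_{[0,1]}|e^{(m)}|=O(h^{p+1-m})$ for $0\le m\le p$, and (2) completes the proof. ∎

### A.5 Proof of Corollary 1

The function $\varphi'$ is continuous and positive on $[0,1]$. By Theorem 2 with $m=1$, almost surely $\tilde\varphi_n$ is increasing for all large $n$. If $p\ge2$ and $\varphi''<0$, the case $m=2$ shows in the same way that $\tilde\varphi_n''<0$ eventually. The spline $\tilde\varphi_n$ is then concave, because it is continuously differentiable.

In either case the constrained and unconstrained minimal areas eventually agree. Every constrained minimizer is then an unconstrained minimizer, and Theorem 2 applies to it. ∎

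## References

[1] Daouia, A., Noh, H. and Park, B.U. (2013). Data envelope fitting with constrained polynomial splines, ISBA Discussion Paper 2013/53, Université catholique de Louvain.

[2] Daouia, A., Noh, H. and Park, B.U. (2016). Data envelope fitting with constrained polynomial splines, *Journal of the Royal Statistical Society, Series B*, **78**, 3–30.

[3] de Boor, C. and Fix, G.J. (1973). Spline approximation by quasiinterpolants, *Journal of Approximation Theory*, **8**, 19–45.

[4] Douglas, J., Dupont, T. and Wahlbin, L. (1975). The stability in $L^q$ of the $L^2$-projection into finite element function spaces, *Numerische Mathematik*, **23**, 193–197.

[5] Drees, H., Neumeyer, N. and Selk, L. (2019). Estimation and hypotheses testing in boundary regression models, *Bernoulli*, **25**, 424–463. arXiv:1408.3979.

[6] Girard, S., Iouditski, A. and Nazin, A. (2005). $L_1$-optimal nonparametric frontier estimation via linear programming, *Automation and Remote Control*, **66**, 2000–2018. arXiv:1103.5913.

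[7] Hall, P., Park, B.U. and Stern, S.E. (1998). On polynomial estimators of frontiers and boundaries, *Journal of Multivariate Analysis*, **66**, 71–98.

[8] He, X. and Shi, P. (1998). Monotone B-spline smoothing, *Journal of the American Statistical Association*, **93**, 643–650.

[9] Jirak, M., Meister, A. and Reiß, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors, *Annals of Statistics*, **42**, 1970–2002.

[10] Korostelev, A. and Tsybakov, A.B. (1993). *Minimax Theory of Image Reconstruction*, Lecture Notes in Statistics 82, Springer, New York.

[11] Peng, J. (2026). Sup-norm convergence rates of nonparametric least squares estimators via local perturbations, arXiv:2612.09358.

[12] Schmidt-Hieber, J. and Zamolodtchikov, P. (2024). Local convergence rates of the nonparametric least squares estimator with applications to transfer learning, *Bernoulli*, **30**, 1845–1877.

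[13] Schumaker, L.L. (2007). *Spline Functions: Basic Theory*, 3rd edition, Cambridge University Press.

[14] Selk, L., Tillier, C. and Marigliano, O. (2022). Multivariate boundary regression models, *Scandinavian Journal of Statistics*, **49**, 400–426. Numbering as in arXiv:2004.09881.
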